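# KERNELS FOR WHICH MAXIMUM–LIKELIHOOD–LIKE ESTIMATION IN LINEAR MODELS IS FISHER CONSISTENT AT EVERY SYMMETRIC LAW

Claude

*Autonomous unpublished manuscript*

Regression coefficients may be estimated by maximizing a likelihood built from a kernel estimate of the density of preliminary residuals. Let the kernel $w$ be continuous, positive, even, integrable and vanishing at infinity. The method is shown to be Fisher consistent at every symmetric error law if and only if $w(x-y)(w(x)+w(y))$ is positive semidefinite. This class of kernels is closed under the Fourier transform. It contains the Laplace and logistic kernels, contains the Student kernels exactly up to five degrees of freedom, and excludes the Gaussian kernel. For decreasing kernels, under conditions on the design, bandwidth, preliminary estimator and error tails, the same property decides uniform consistency.

## 1. INTRODUCTION

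Our starting point is the estimator of Víšek [14]. The residuals of a preliminary fit are smoothed by a kernel, and the result is used in a likelihood as if it were the error density. At a positive bandwidth this likelihood is misspecified, so the true coefficients need not maximize even its population version. Lemma 4 of [14] deals with this by assuming that the error density is symmetric and unimodal. Later studies of the estimator [3], [9], [15] let the bandwidth vanish at a fixed smooth density. For $M$-estimators with a fixed nonconvex loss, symmetry alone is known to be insufficient [6], [11].

Here, however, the loss is generated by the error law itself. We therefore ask *for which kernels symmetry alone is enough*. In its simplest form the question is whether every symmetric sample fits its own kernel estimate better than it fits any translate of that estimate. We have not found this question in the literature.

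Theorem 1 answers it for all kernels in the sense of Section 2, by a criterion which involves neither the law nor the bandwidth. Theorem 2 finds the exact boundary in five families. The Gaussian kernel fails, and so do the kernels $1/(1+|x|^{2+\gamma})$ suggested in Remark 2 of [14].

Theorem 3 treats finite samples under Conditions A–D below. With a kernel meeting the criterion and a preliminary error of smaller order than the bandwidth, the estimator is uniformly consistent. This needs no error density, no unimodality of the errors, no trimming and no a priori bound on the maximizer, and the bandwidth may vanish or not. With any other kernel, subject to one mild relation between kernel and bandwidth, uniform consistency fails already in the location model.

The closest earlier mathematics concerns the concavity of the entropy $-\int\log(w*\mu)\,\mathrm d\mu$, studied in [7] and [10]. Concavity implies inequality (ii) of Theorem 1. Miller [10] proved it for the Laplace kernel, so for that kernel (ii) is a consequence of his work. Our criterion says that an anticommutator of functions of position and momentum is nonnegative. For powers this was studied in [2], and the analogous commutator problem is treated in [5]. Those results do not give the thresholds found here.

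## 2. NOTATIONS

We consider the model
$$Y_i=X_i^{\mathrm T}\beta^0+e_i,\qquad i=1,\dots,n,$$
with nonrandom $X_i\in\mathcal R^p$ and i.i.d. errors. Put $e_i(\beta)=Y_i-X_i^{\mathrm T}\beta$ and $\tilde e_i=e_i(\tilde\beta^n)$, where $\tilde\beta^n$ is a preliminary estimator. Symmetry of a law always means symmetry about zero.

A *kernel* is a continuous, positive, even, integrable function $w$ on $\mathcal R$ which vanishes at infinity. Constant factors play no role, and we take $w(0)=1$. A hat on $w$, $\phi$ or a measure denotes the Fourier transform. For a finite signed measure $\mu$, let $T_\theta\mu$ be its translate by $\theta$ and put
$$W_c\mu(x)=\int w\big(c^{-1}(x-y)\big)\,\mu(\mathrm dy),\qquad W=W_1 .$$
For nonzero positive measures, whenever the integrals exist, put
$$\Lambda_G(\theta)=\int\log\frac{WG(x-\theta)}{WG(x)}\,G(\mathrm dx),\qquad J(\mu,\nu)=\int\log\frac{W\mu}{W\nu}\,\mathrm d(\mu-\nu).$$
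A change of variable gives $J(G,T_\theta G)=-\Lambda_G(\theta)-\Lambda_G(-\theta)$. Hence
$$J(G,T_\theta G)=-2\Lambda_G(\theta)\qquad\text{for symmetric }G.\tag{1}$$

We write $F\succeq0$ if all matrices $(F(x_i,x_j))$ are positive semidefinite. This property is preserved by sums, products, mixtures, real parts and convergent power series with nonnegative coefficients [1]. Finally,
$$A(x,y)=w(x-y)\big(w(x)+w(y)\big),\qquad K(x,y)=w(x-y)\Big(\frac1{w(x)}+\frac1{w(y)}\Big).$$
Since $A(x,y)=w(x)K(x,y)w(y)$, the conditions $A\succeq0$ and $K\succeq0$ are equivalent.

## 3. ASSUMPTIONS

Theorems 1 and 2 need none of the following conditions.

**Condition A.** The kernel is strictly decreasing on $[0,\infty)$.

**Condition B.** The vectors $X_i$ are bounded, and $n^{-1}\sum_{i\le n}X_iX_i^{\mathrm T}$ tends to a regular matrix.

**Condition C.** The bandwidths $c_n$ are bounded, and for some $\gamma<\frac12$ we have $c_n\ge n^{-\gamma}$ for all large $n$.

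**Condition D.** At sample size $n$ the errors have a symmetric law $G_n$, and
$$\lim_{R\to\infty}\ \sup_n\,G_n(|x|>R)\log R=0 .$$

**Remark 1.** The law may change with $n$. Consistency under Condition D is therefore uniform over any family of symmetric laws sharing such a tail bound. Preliminary estimators with error $O_p(n^{-1/2})$ exist in this generality. The $M$-estimator with the convex loss $\log\cosh$ is one: its criterion has gradient $O_p(\sqrt n)$ at $\beta^0$ by symmetry, and curvature of order $n$ near $\beta^0$ by tightness.

## 4. DEFINITION OF ESTIMATOR

**Definition 1.** By $\hat\beta^n$ we mean any point of $\mathcal R^p$ maximizing
$$\prod_{j=1}^n\frac1{nc_n}\sum_{i=1}^n w\big(c_n^{-1}(e_j(\beta)-\tilde e_i)\big).$$

This is the estimator of [14] without its trimming factors. For a design of full rank the product tends to zero as $\|\beta\|\to\infty$, so a maximizer exists.

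At bandwidth one, with the preliminary estimator equal to $\beta^0$, the population log-likelihood ratio is $\sum_j\Lambda_G(X_j^{\mathrm T}(\beta-\beta^0))$. Thus Fisher consistency for all designs of full rank means that $\Lambda_G(\theta)<0$ for $\theta\ne0$. We give a name to a formally weaker property.

**Definition 2.** The kernel is *centring* if $\Lambda_G(\theta)\le0$ for all $\theta$ and all symmetric laws $G$ with finite support.

By rescaling $G$, this property holds at one bandwidth if and only if it holds at all of them.

## 5. PRELIMINARIES

**Assertion 1.** For $r>0$ we have $(1+(x-y)^2)^{-r}\succeq0$ and $(1-i(x-y))^{-1}\succeq0$ on $\mathcal R$, and $(a+b)^{-r}\succeq0$ on $(0,\infty)$. For $0<r\le1$ also
$$\frac{a^r+b^r}{(a+b)^r}\succeq0,\qquad\frac{a^r+b^r}{a+b}\succeq0 .\tag{2}$$

Proof. These facts are known; for the last one see [8]. The first three functions are mixtures of $e^{-t(x-y)^2}$, $e^{it(x-y)}$ and $e^{-t(a+b)}$ respectively. For $r<1$, the function $a^r+b^r-(a+b)^r$ is a positive multiple of $\int_0^\infty(1-e^{-ta})(1-e^{-tb})t^{-1-r}\mathrm dt\succeq0$. Multiplication by $(a+b)^{-r}$, and then by $(a+b)^{r-1}$, gives (2). □

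**Assertion 2.** Under Condition A, for every probability measure $\pi$ and every interval $I$ of length $c$,
$$\int_I\frac{\mathrm d\pi}{W_c\pi}\le\frac1{w(1)} .$$

Indeed, $W_c\pi\ge w(1)\pi(I)$ on $I$. This device is familiar from kernel regression [4].

**Assertion 3** ([14], Lemma 2). Under Condition B, for every $\delta>0$ there are $\lambda,\tau>0$ such that, for all large $n$ and all $\|z\|\ge\delta$, at least $\tau n$ indices $j\le n$ satisfy $|X_j^{\mathrm T}z|>\lambda$.

**Lemma 1.** Let $A\succeq0$. Then the following hold.

(a) $w(x-y)\succeq0$. In particular $w\le1$, and $\hat w$ is nonnegative and integrable.

(b) $|\log w(x+t)-\log w(x)|\le2\operatorname{arcosh}(1/w(t))$ for all $x,t$.

(c) If $\mu$ is a probability measure, $\eta\ge0$ and $f=W_c\mu+\eta$, then
$$w\big(c^{-1}(x-y)\big)\big(1/f(x)+1/f(y)\big)\succeq0 .$$

(d) If $w$ extends holomorphically to $|\operatorname{Im}z|<2r$, then $w(2iy)\operatorname{Re}w(x+iy)\ge0$ for real $x$ and $|y|<r$.

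Proof. For each $z$ we have
$$A(x-z,y-z)=w(x-y)\big(w(x-z)+w(y-z)\big)\succeq0 .$$
Integration in $z$ against Lebesgue measure gives (a). Integration against $\mu$, together with (a), gives $w(x-y)(f(x)+f(y))\succeq0$ when $c=1$. Division by $f(x)f(y)$ and rescaling give (c). Part (b) is the inequality $A(x,y)^2\le A(x,x)A(y,y)$ with $y=x+t$.

For (d) we use the classical continuation argument. The Taylor series of $A$ at $(x,x)$ converges on the bidisc of radius $r$. Its coefficient matrix is positive semidefinite, because derivatives are limits of finite differences. Hence $A(x+iy,x-iy)\ge0$, which is the claim. □

The next lemma shows that $J$ is nonnegative, and that it can be small only for measures which are close.

**Lemma 2.** Let $A\succeq0$, $c>0$, $\eta\ge0$, and let $\mu_0,\mu_1$ be probability measures. Put
$$v=\mu_1-\mu_0,\qquad\mu_t=\mu_0+tv,\qquad f_t=W_c\mu_t+\eta,$$
and assume that $\log(f_1/f_0)$ is bounded. Then $J^*=\int\log(f_1/f_0)\,\mathrm dv\ge0$. Further, put
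$$\zeta=\sup_{1/4\le t\le3/4}\int\frac\eta{f_t}\,\mathrm d\mu_t,\qquad\Delta=8\big(J^*+\sqrt{J^*}+\zeta\big)^{1/2}.$$
Then
$$\int W_cv\,\mathrm dv\le4(1+\eta)\Delta .\tag{3}$$
Under Condition A there is a function $\omega$, depending only on $w$ and with $\omega(c)\to0$ as $c\to0$, such that
$$\Big|\int\phi\,\mathrm dv\Big|\le3\Delta+4\zeta+4\omega(c)\tag{4}$$
for every real 1-Lipschitz $\phi$ with $|\phi|\le1$.

Proof. Put
$$r_t=\frac{W_cv}{f_t},\qquad B(t)=\int r_t\,\mathrm dv,\qquad S(t)=\int r_t^2\,\mathrm d\mu_t .$$
Then $J^*=\int_0^1B(t)\,\mathrm dt$. For $0<t<1$ consider the bilinear form
$$Q_t(\alpha,\alpha')=\int\frac{W_c\alpha}{f_t}\,\mathrm d\alpha'+\int\frac{W_c\alpha'}{f_t}\,\mathrm d\alpha$$
on signed measures dominated by a multiple of $\mu_t$. The integrals converge absolutely, and the form is nonnegative by Lemma 1(c). Since $Q_t(v,v)=2B(t)$, we get $B\ge0$ and $J^*\ge0$.

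If $|\phi|\le1$, then $Q_t(\phi\mu_t,\phi\mu_t)\le2$. The Cauchy–Schwarz inequality gives
$$\Big|\int\phi r_t\,\mathrm d\mu_t+\int\frac{W_c(\phi\mu_t)}{f_t}\,\mathrm dv\Big|\le2\sqrt{B(t)} .\tag{5}$$

From now on let $\frac14\le t\le\frac34$, so that $|v|\le4\mu_t$. Put $a(t)=\int r_t\,\mathrm d\mu_t$. Taking $\phi=1$ in (5) and using $v(\mathcal R)=0$, we obtain $|a(t)|\le2\sqrt{B(t)}+4\zeta$. Moreover $a'=B-S$. With $\chi(t)=(\frac14-|t-\frac12|)_+$, integration by parts yields
$$\int\chi\,(B+S)=2\int\chi B+\int\chi'a\le J^*+2\sqrt{J^*}+4\zeta .$$
As $\int\chi=\frac1{16}$, there is $t\in[\frac14,\frac34]$ with $B(t)+S(t)\le\Delta^2$. Fix this $t$. Then (3) follows from $|W_cv|\le(1+\eta)|r_t|$ and $|v|\le4\mu_t$.

By (5) we also have $|\int f_t^{-1}W_c(\phi\mu_t)\,\mathrm dv|\le3\Delta$. Therefore
$$\Big|\int\phi\,\mathrm dv\Big|\le3\Delta+4\zeta+4\iint\frac{w(c^{-1}(x-y))\,|\phi(x)-\phi(y)|}{f_t(x)}\,\mu_t(\mathrm dx)\,\mu_t(\mathrm dy).$$
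For fixed $y$, apply Assertion 2 on the intervals $y+c[k,k+1)$. The inner integral is at most
$$\omega(c)=\frac1{w(1)}\sum_{k\in\mathbb Z}w\big((|k|-1)_+\big)\min\{2,\,c(|k|+1)\},$$
and this tends to zero with $c$ by dominated convergence. □

We turn to kernels which violate the criterion.

**Lemma 3.** If $A\not\succeq0$, there are symmetric, finitely supported probability measures $\mu,\nu$ with $J(\mu,\nu)<0$.

Proof. Since $K\not\succeq0$, some finitely supported signed measure $v$ satisfies $\int(Wv/W\delta_0)\,\mathrm dv<0$. This remains true when $\delta_0$ is replaced by $\sigma=\delta_0+\varepsilon|v|$ with $\varepsilon$ small. For small $t>0$ the measure $\sigma+tv$ is positive, and
$$J(\sigma+tv,\sigma)=t^2\int\frac{Wv}{W\sigma}\,\mathrm dv+O(t^3)<0 .$$
So we have positive measures $\mu,\nu$ with $J<0$.

Replace them by $\mu+T_R\nu$ and $\nu+T_R\mu$, which have equal masses. As $R\to\infty$ the new value of $J$ tends to twice the old one. Next replace each measure by the sum of a distant translate and the mirror image of that translate, using the same translation for both. In the limit this doubles $J$ again. Finally divide both measures by their common mass. □

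For these $\mu,\nu$ put $\kappa=-\frac12J(\mu,\nu)>0$, and define
$$\pi_k=\mu\ \ (k\equiv0\bmod4),\qquad\pi_k=\nu\ \ (k\equiv2\bmod4),\qquad\pi_k=\delta_0\ \ (k\text{ odd}).$$
Let $m>0$ be the minimum of $w(z-z')$ over all atoms $z,z'$ of these three measures.

For $\varepsilon,\rho\in(0,1)$ let $q_k$ be proportional to $\rho^{|k|}$ on the even integers, with total mass $\varepsilon$, and likewise on the odd integers, with total mass $1-\varepsilon$. Let $G^c$ be the law of $k/2+cz$, where the *site* $k$ has law $(q_k)$ and then $z$ has law $\pi_k$. This law is symmetric. A shift by one exchanges the patterns $\mu$ and $\nu$. Put
$$\Gamma=\sum_kq_k\int\log\frac{q_{k-2}W\pi_{k-2}}{q_kW\pi_k}\,\mathrm d\pi_k .$$

**Lemma 4.** Let $A\not\succeq0$. For fixed $\varepsilon$ we have $\Gamma\to\varepsilon\kappa$ as $\rho\uparrow1$. Moreover, $w$ is not centring.

Proof. We have $|\log(q_{k-2}/q_k)|\le2\log(1/\rho)$. The classes $0$ and $2$ modulo $4$ each receive a mass tending to $\varepsilon/2$. This proves the first claim.

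Fix $\varepsilon,\rho$ with $\Gamma>0$. At an atom $x=k/2+cz$ we have, as $c\to0$,
$$W_cG^c(x)\to q_kW\pi_k(z),\qquad W_cG^c(x-1)\to q_{k-2}W\pi_{k-2}(z).$$
These two quantities are at least $mq_k$ and $mq_{k-2}$ respectively, and at most $\sup w$. By dominated convergence,
$$\int\log\frac{W_cG^c(x-1)}{W_cG^c(x)}\,G^c(\mathrm dx)\to\Gamma .$$

Fix $c$ for which the integral is positive, and restrict $G^c$ to the sites $|k|\le N$. At site $k$ both numerator and denominator are still at least a constant times $q_k$, by the contribution of that site alone. Dominated convergence shows that the integral stays positive for large $N$. Normalizing, and rescaling by $1/c$, we obtain a finitely supported symmetric law $G$ with $\Lambda_G(1/c)>0$. □

## 6. CHARACTERIZATION OF KERNELS

**Theorem 1.** For a kernel $w$ the following statements are equivalent.

(i) $w$ is centring.

(ii) $J(\mu,\nu)\ge0$ for all finitely supported probability measures $\mu,\nu$.

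(iii) $w(x-y)(w(x)+w(y))\succeq0$.

(iv) For every symmetric law $G$ and every $\theta\ne0$, the integral $\Lambda_G(\theta)$ is finite and strictly negative.

(v) $\hat w/\hat w(0)$ is a centring kernel.

Proof. By (1), (ii) implies (i), and clearly (iv) implies (i). By Lemma 4, (i) implies (iii).

Assume (iii). By Lemma 1(b), $\log(W\mu/W\nu)$ is bounded when both measures have finite support, and also when one is a translate of the other. Lemma 2 with $c=1$, $\eta=0$ then gives (ii), and gives $\Lambda_G(\theta)\le0$ for every symmetric $G$. If equality held, (3) with $v=T_\theta G-G$ would give
$$0=\int Wv\,\mathrm dv=\frac1{2\pi}\int\hat w(\xi)\,|\hat G(\xi)|^2\,(2-2\cos\theta\xi)\,\mathrm d\xi .$$
For $\theta\ne0$ the integrand is nonnegative, and it is positive for small $\xi\neq0$. This contradiction proves (iv).

It remains to treat (v). Statement (iii) is equivalent to
$$\operatorname{Re}\int(w*\phi)\,\overline{w\phi}\ge0\qquad\text{for all }\phi\in L^2 .$$
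When it holds, $\hat w$ is nonnegative and integrable, and Plancherel's theorem gives
$$\int(w*\phi)\,\overline{w\phi}=(2\pi)^{-2}\int\hat w\hat\phi\;\overline{\hat w*\hat\phi}.$$
Hence $\tilde A(x,y)=\hat w(x-y)(\hat w(x)+\hat w(y))\succeq0$.

If $\hat w(x)=0$, then $\tilde A(x,x)=0$, and so $\hat w(x/2)^2=\tilde A(x,x/2)=0$. Repeating this would give $\hat w(0)=0$, which is false. Thus $\hat w/\hat w(0)$ is a kernel satisfying (iii), and (v) follows. The converse is the same implication applied to $\hat w/\hat w(0)$. □

**Remark 2.** No differentiable kernel makes symmetry dispensable. For $G=(1-q)\delta_0+q\delta_t$ and $f=WG$,
$$\Lambda_G'(0)=q(1-q)\,w'(t)\big(1/f(0)-1/f(t)\big).$$
This is nonzero whenever $q\notin\{0,\frac12,1\}$, $w'(t)\ne0$ and $w(t)\neq1$.

A continuous even function $\psi$ with $\psi(0)=0$ is *of negative type* if $\psi(x)+\psi(y)-\psi(x-y)\succeq0$. By Schoenberg's theorem, $1/(1+\psi(x-y))\succeq0$ for such $\psi$. Examples are the functions $B(x^2)$, where $B$ is a Bernstein function vanishing at zero, and in particular $|x|^\alpha$ for $0<\alpha\le2$; see [1].

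**Theorem 2.** Every kernel $1/(1+\psi)$ with $\psi$ of negative type is centring. So is every kernel which is completely monotone on $(0,\infty)$. In the following families the boundary is exact.

| | Kernel | Centring if and only if |
|---|---|---|
| (a) | $\exp(-\lvert x\rvert^\alpha)$, $\alpha>0$ | $\alpha\le1$ |
| (b) | $(1+\lvert x\rvert^\alpha)^{-1}$, $\alpha>1$ | $\alpha\le2$ |
| (c) | $(\cosh x)^{-s}$, $s>0$ | $s\le2$ |
| (d) | $(1+x^2)^{-s}$, $s>\frac12$ | $s\le3$ |
| (e) | Matérn kernel of order $r>0$ | $r\le\frac52$ |

The kernel (d) is the Student kernel with $2s-1$ degrees of freedom. The kernel (e) is the normalized Fourier transform of $(1+x^2)^{-r-1/2}$. The logistic kernel is the extreme case of (c).

Proof. For $w=1/(1+\psi)$ we have
$$K=1+\frac{1+\psi(x)+\psi(y)-\psi(x-y)}{1+\psi(x-y)}\succeq0 .$$
A completely monotone kernel is a mixture of the functions $e^{-t|x|}$, $t>0$. Hence $\hat w(\xi)$ is a mixture of the functions $2t/(t^2+\xi^2)$, and so a Stieltjes function of $\xi^2$. The reciprocal of a nonzero Stieltjes function is a complete Bernstein function ([13], Theorem 7.3). Thus $\hat w/\hat w(0)=1/(1+\psi)$ with $\psi$ of negative type, and Theorem 1(v) applies.

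This proves sufficiency in (a) and (b). Necessity in (a) follows from Lemma 1(b). Necessity in (b) follows from Lemma 1(a), because a characteristic function of the form $1+o(x^2)$ is constant. By Theorem 1(v), (e) follows from (d).

*Necessity in (c) and (d).* We use Lemma 1(d), with $r=\pi/4$ and $r=\frac12$ respectively. In both cases $w(2iy)>0$, so a centring kernel has $\operatorname{Re}w\ge0$ on the strip $|\operatorname{Im}z|<r$.

In case (c), $\arg\cosh(x+iy)=\arctan(\tanh x\tan y)$ takes all values in $[0,\pi/4)$ on this strip. Hence $s\le2$.

In case (d), $\arg(1+z^2)$ takes all values in $[0,\pi/6)$, since it equals $\pi/6$ at the boundary point $z=(\sqrt3+i)/2$. Hence $s\le3$.

*Sufficiency in (c).* Write $K_s$ for $K$, and put $a=\cosh x$, $b=\cosh y$, $u=\tanh x\tanh y$. From $\cosh(x-y)\cosh(x+y)=a^2+b^2-1$ we get
$$K_2=\Big(1-\frac1{a^2+b^2}\Big)^{-1}\frac{1+u}{1-u}.$$
Expanding the logarithms in power series shows that $\log K_2\succeq0$. Therefore every positive power of $K_2$ is positive semidefinite. For $s\le2$, (2) gives
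$$K_s=K_2^{s/2}\cdot\frac{a^s+b^s}{(a^2+b^2)^{s/2}}\succeq0 .\tag{6}$$

*Sufficiency in (d) for $s\le2$.* Now put
$$a=1+x^2,\qquad b=1+y^2,\qquad d=1+(x-y)^2,\qquad u=xy,\qquad M=1+x^2+y^2 .$$
Then $K_s=(a^s+b^s)/d^s$ and $d=M-2u$. Since $a^2+b^2=M^2-4u^2+(1+2u^2)$,
$$K_2=\Big(1-\frac{1+2u^2}{a^2+b^2}\Big)^{-1}\frac{1+2u/M}{1-2u/M}.$$
Both $(1+2u^2)/(a^2+b^2)$ and $2u/M$ are positive semidefinite and smaller than one in modulus. So again $\log K_2\succeq0$, and (6) applies.

*Sufficiency in (d) for $2<s\le3$.* We have
$$K_s=E\cdot\frac{a^s+b^s}{a^3+b^3}\cdot d^{\,2-s},\qquad E=\frac{a^3+b^3}{d^2}.$$
By Assertion 1 it is enough to prove $E\succeq0$. From $a+b=d+1+2u$ and $ab=d+2u+u^2$ we obtain
$$E=d+6u+\frac{9u^2}d+\frac{(1+2u)(1-u)^2}{d^2}.$$
Put $\sigma=1-i(x-y)$ and $V(x)=1-ix-x^2$. Direct multiplication gives
$$\frac1d=\operatorname{Re}\frac1\sigma,\qquad\frac1{d^2}=\frac12\operatorname{Re}\Big(\frac1\sigma+\frac1{\sigma^2}\Big),\qquad(1-u)^2=V(x)\overline{V(y)}+\sigma(1-u)-\sigma^2 .$$
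Use the last identity in the term with denominator $\sigma^2$. This yields
$$E=\tfrac12+x^2+y^2+3u+\operatorname{Re}\left[\frac{1+\frac12u+\frac{13}2u^2+u^3}\sigma+\frac{(1+2u)V(x)\overline{V(y)}}{2\sigma^2}\right].$$
Finally, $6+u=(2+ix)(2-iy)+2\sigma$. Applying this to $6u^2+u^3$, we arrive at
$$\begin{aligned}E={}&\tfrac12(1+2x^2)(1+2y^2)+3u\\&+\operatorname{Re}\left[\frac{1+\frac12u+\frac12u^2+u^2(2+ix)(2-iy)}\sigma+\frac{(1+2u)V(x)\overline{V(y)}}{2\sigma^2}\right].\end{aligned}$$
Every term is a product of positive semidefinite functions, so $E\succeq0$. □

**Remark 3.** The Student kernels with more than one and at most five degrees of freedom are centring. They also have the smoothness and the finite first moment which [14] requires of a kernel.

## 7. CONSISTENCY

One might expect the distinction between kernels to disappear as the bandwidth tends to zero. For uniform consistency it does not.

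**Theorem 3.** Let Conditions A and C hold.

(a) Let $w$ be centring, let Conditions B and D hold, and let $\|\tilde\beta^n-\beta^0\|=o_p(c_n)$. Then $\hat\beta^n\to\beta^0$ in probability.

(b) Let $w$ not be centring, let $c_n$ converge, and let $n^{-1}\log w(1/c_n)\to0$. Consider the location model $p=1$, $X_i=1$. There are $\delta>0$ and laws $G_n$ satisfying Condition D such that, for every preliminary estimator,
$$P\big(|\hat\beta^n-\tilde\beta^n|\ge\delta\big)\to1 .$$
In particular, $\hat\beta^n$ is inconsistent whenever $\tilde\beta^n$ is consistent. For a constant bandwidth, a single finitely supported law can be used.

Proof. Throughout, let $F_n$ be the empirical law of the errors and $f_n=W_{c_n}F_n$.

*Part (a).* Put $\theta_j=X_j^{\mathrm T}(\beta-\beta^0)$ and
$$M_n(\beta)=\frac1n\sum_{j=1}^n\log\frac{f_n(e_j-\theta_j)}{f_n(e_j)} .$$
We have $\max_i|\tilde e_i-e_i|=o_p(c_n)$. By Lemma 1(b), replacing $\tilde e_i$ by $e_i$ changes the averaged log-likelihood by $o_p(1)$, uniformly in $\beta$. Hence $M_n(\hat\beta^n)\ge-o_p(1)$. All remainders below are also uniform over $\beta\in\mathcal R^p$.

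We first bound $M_n$ by a nonrandom function. Choose $\gamma'\in(\gamma,\frac12)$, and put $\eta=n^{-\gamma'}$ and $R_n=n^{(\gamma'-\gamma)/2}$. Since $f_n(e_j)\ge1/n$, Assertion 2 and Condition D give
$$\frac1n\sum_j\log\Big(1+\frac\eta{f_n(e_j)}\Big)\le\frac{\eta\,(2R_n/c_n+1)}{w(1)}+F_n(|x|>R_n)\log(1+n)=o_p(1).$$
So adding $\eta$ to the numerators and denominators in $M_n$ gives an upper bound, up to $o_p(1)$.

The kernel has total variation $2$. Integration by parts and the Dvoretzky–Kiefer–Wolfowitz inequality give
$$\sup_x|f_n(x)-W_{c_n}G_n(x)|=O_p(n^{-1/2})=o_p(\eta).$$
With $h=\log(W_{c_n}G_n+\eta)$ it follows that
$$M_n(\beta)\le\frac1n\sum_j\big[h(e_j-\theta_j)-h(e_j)\big]+o_p(1).$$

Half-spaces cut out only polynomially many subsets of the points $(X_j,e_j)$. Symmetrization and Hoeffding's inequality ([12], Chapter II), which need only independence, therefore give
$$\sup_{\beta,t}\Big|\frac1n\sum_j\big[I\{e_j-\theta_j>t\}-P(e_j-\theta_j>t)\big]\Big|=O_p\big(\sqrt{\log n/n}\big).$$
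The total variation of $h$ is at most $2/\eta$, and $\eta^{-1}\sqrt{\log n/n}\to0$. We may thus replace each summand by its expectation. As in (1), this gives
$$M_n(\beta)\le-\frac1{2n}\sum_jJ_n(\theta_j)+o_p(1),\tag{7}$$
where $J_n(\theta)\ge0$ is the quantity $J^*$ of Lemma 2 for $\mu_0=G_n$, $\mu_1=T_\theta G_n$, $c=c_n$ and our $\eta$.

Next we show that, for every $\lambda>0$,
$$\liminf_{n\to\infty}\ \inf_{|\theta|\ge\lambda}J_n(\theta)>0 .\tag{8}$$
Otherwise, along a subsequence, $J_n(t_n)\to0$ for some $|t_n|\ge\lambda$, and $c_n\to c\ge0$. Put $v_n=T_{t_n}G_n-G_n$.

In Lemma 2 we have $f_t\ge\frac14W_{c_n}\mu_i+\eta$ for $i=0,1$ and $\frac14\le t\le\frac34$. Assertion 2 then gives
$$\zeta\le\frac{8\eta\,(2R_n/c_n+1)}{w(1)}+2G_n(|x|>R_n)\to0,$$
and hence $\Delta\to0$.

By tightness there is $\xi_0\in(0,1]$ such that $|\hat G_n|\ge\frac12$ on $[0,\xi_0]$ for all $n$. We take $\xi_0$ so small that $\hat w(c_n\xi)\ge\hat w(0)/2$ there as well. Then
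$$\int_0^{\xi_0}|\hat v_n(\xi)|^2\,\mathrm d\xi\ge\frac{\xi_0}2\Big(1-\frac{\sin t_n\xi_0}{t_n\xi_0}\Big),$$
and the right side is bounded away from zero.

If $c>0$, this contradicts (3), whose left side equals $(2\pi)^{-1}\int c_n\hat w(c_n\xi)|\hat v_n(\xi)|^2\mathrm d\xi$. If $c=0$, apply (4) to $\cos\xi x$ and $\sin\xi x$. It gives $\hat v_n\to0$ uniformly on $[0,\xi_0]$, again a contradiction. So (8) holds.

By (7), (8) and Assertion 3, for each $\delta>0$ there is $\tau'>0$ with
$$\sup_{\|\beta-\beta^0\|\ge\delta}M_n(\beta)\le-\tau'+o_p(1).$$
Since $M_n(\hat\beta^n)\ge-o_p(1)$, part (a) follows.

*Part (b).* In the location model $e_j(\beta)-\tilde e_i=e_j-e_i-(\beta-\tilde\beta^n)$. Whatever the preliminary estimator, $\hat\beta^n-\tilde\beta^n$ therefore maximizes
$$L_n(\theta)=\frac1n\sum_j\log\frac{f_n(e_j-\theta)}{f_n(e_j)} .$$

Suppose first that $\lim c_n>0$. Take a finitely supported symmetric $G$ with $\Lambda_G(s_1)>0$ for some $s_1$, and let $G_n$ be $G$ rescaled by $c_n$. Then $L_n(c_ns)\to\Lambda_G(s)$ in probability, uniformly on bounded sets. Since $\Lambda_G$ is continuous and vanishes at zero, the claim follows.

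Now let $c_n\to0$. We use the laws $G_n=G^{c_n}$ constructed before Lemma 4. They satisfy Condition D. The odd sites will serve to penalize small shifts. Choose the constants in the following order.

1. Take $s_0>0$ such that $W\pi_k(z-s)\le e^{\kappa/4}W\pi_k(z)$ for all $|s|\le s_0$, all $k$ and all atoms $z$ of $\pi_k$.
2. Take $\varepsilon$ such that $\varepsilon\log(1/m)+(1-\varepsilon)\log w(s_0)<0$.
3. By Lemma 4, take $\rho$ such that $\Gamma>\varepsilon\kappa/2$.

It suffices to prove
$$\sup_{|\theta|\le1/4}L_n(\theta)\le\frac{\varepsilon\kappa}4+o_p(1),\qquad L_n(1)\ge\Gamma-o_p(1).\tag{9}$$

Let $N_k$ be the number of errors at site $k$, and fix a large $N$. Consider an error $e_j=k/2+c_nz$ with $|k|\le N$. Uniformly in $|\theta|\le\frac14$, with $s=\theta/c_n$,
$$\frac{f_n(e_j-\theta)}{f_n(e_j)}=\frac{W\pi_k(z-s)}{W\pi_k(z)}+o_p(1).$$
For $|s|\le s_0$, the main term is at most $e^{\kappa/4}$ at even sites and at most $1$ at odd sites. For $|s|>s_0$, it is at most $1/m$ at even sites and at most $w(s_0)$ at odd sites. By the choice of $\varepsilon$, these sites contribute at most $\varepsilon\kappa/4+o_p(1)$ to $L_n(\theta)$ once $N$ is large.

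For the other sites use $f_n\le1$ and $f_n(e_j)\ge mN_k/n$. Their contribution is bounded above, for all $\theta$, by
$$\sum_{|k|>N}\frac{N_k}n\log\frac n{mN_k}.$$
By Jensen's inequality this nonnegative variable has mean at most $\sum_{|k|>N}q_k\log(1/(mq_k))$. Letting $N\to\infty$ proves the first part of (9).

At $\theta=1$, the contribution of the sites $|k|\le N$ converges in probability to the corresponding partial sum of $\Gamma$. For an error at any site $k$,
$$-\log\frac{f_n(e_j-1)}{f_n(e_j)}\le\log\frac n{m\max\{N_{k-2},1\}}+I\{N_{k-2}=0\}\,|\log w(1/c_n)| .$$
Here, when site $k-2$ is empty, we have used the term of $f_n$ belonging to $e_j$ itself.

Given that $e_j$ lies at site $k$, the count $N_{k-2}$ is binomial with parameters $n-1$ and $q_{k-2}$. Hence $\mathsf E(N_{k-2}+1)^{-1}\le1/(nq_{k-2})$. Because the weights are geometric, we also have $\sum_kq_k(1-q_{k-2})^{n-1}=O(1/n)$. The negative part of the contribution of the sites $|k|>N$ therefore has mean at most
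$$\sum_{|k|>N}q_k\log\frac2{mq_{k-2}}+O(n^{-1})\,|\log w(1/c_n)| .$$
Letting $n\to\infty$ and then $N\to\infty$ proves the second part of (9). Thus (b) holds with $\delta=\frac14$. □

**Remark 4.** For the Gaussian kernel, the relation $n^{-1}\log w(1/c_n)\to0$ follows from Condition C. Hence no convergent sequence of bandwidths satisfying Condition C makes the Gaussian version of the estimator uniformly consistent, even when it starts from the true value.

When $c_n\to0$, the laws in (b) vary with $n$. So there is no conflict with the consistency theorem of [14], which concerns one fixed unimodal density.

The atoms of $G_n$ are not essential. The event that $L_n$ is larger at a given point than everywhere on $[-\delta,\delta]$ is open in the sample space. Each $G_n$ may therefore be convolved with a sufficiently narrow normal density without affecting the conclusion.
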